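\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{An Elementary Proof of the Informativity Conditions for Data-driven Model Reference Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven model reference control seeks gains that bring every system consistent with the data close to a reference model.
For noise bounded by a quadratic matrix inequality, Wang, Baldi and van Waarde characterized by linear matrix inequalities when this is possible with guaranteed stability.
They assume either two eigenvalue conditions, one on the data and one on the specification, or exact matching.
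This paper gives a short, self-contained proof under the same assumptions.
It rests on an explicit rank-one update and invokes no S-lemma, Finsler's lemma or Kalman--Yakubovich--Popov lemma.
The statement needs one correction: in a boundary case, a multiplier originally required to be positive must be allowed to vanish.
\end{abstract}

\begin{IEEEkeywords}
Data-driven control, model reference control, data informativity, quadratic matrix inequalities.
\end{IEEEkeywords}

\section{Introduction}

In model reference control (MRC), the designer prescribes the closed-loop dynamics and looks for gains that produce them \cite{ioannou}.
For an unknown plant, such gains can be computed from persistently exciting data \cite{breschi}.
Using the informativity framework of \cite{informativity}, Wang, Baldi and van Waarde \cite{wang} dispensed with persistency of excitation and obtained necessary and sufficient conditions.
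Their main result, \cite[Thm.~4]{wang}, expresses informativity for approximate MRC with guaranteed stability through linear matrix inequalities (LMIs), and contains the noiseless setting as a special case.

The proof in \cite{wang} imports four results.
The matching part uses the matrix S-lemma and the matrix Finsler's lemma \cite[Thms.~4.7 and 4.8]{qmi}, whose hypotheses are checked by computations with kernels and generalized Schur complements.
The matrix S-lemma, introduced in \cite{noisy}, depends in turn on the classical S-lemma \cite{polik}.
The stability part uses an interpolation lemma \cite[Lemma~4.5]{qmi} and a result of Kalman--Yakubovich--Popov type \cite[Prop.~5]{beyond}, which supplies a common Lyapunov function.
Other tools for inclusions between quadratic matrix inequalities (QMIs) are Petersen's lemma, applied to full rank data in \cite{bisoffi}, and the extended S-lemma of \cite{kaminaga}, whose conclusion is a strict QMI.
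In the present problem, the QMIs are nonstrict and the data may be rank deficient.

This paper proves the result of \cite{wang} from basic linear algebra and continuity.
The contributions are as follows.
\begin{itemize}
\item We solve the interpolation problem behind both parts by a rank-one update of an arbitrary solution of the QMI (Lemma~\ref{L1}).
Such a solution is always at hand: the true system in the matching part, and the reference model in the stability part.
The matching conditions follow in Theorem~\ref{T1}, assuming that the data matrix $N$ has a positive eigenvalue or that matching is exact.
\item Under the eigenvalue assumption of \cite{wang} on a matrix $H$, we obtain the stability condition without a Lyapunov function, by writing down an eigenvector of $H$ (Theorem~\ref{T2}).
The two parts together give the main result, Theorem~\ref{T3}.
\item We show that the requirement $\alpha_2>0$ on the second multiplier in \cite[Thms.~2 and 4]{wang} must in general be replaced by $\alpha_2\geq0$.
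We also prove the original form outside one explicit boundary case, and give a counterexample in that case.
\end{itemize}
The classical ideas that enter the proofs are credited where they are used.

Section II proves two lemmas on QMIs.
Section III treats approximate matching, and Section IV adds stability.
The counterexample is in Section V, and conclusions are drawn in Section VI.

\section{Preliminaries}

\subsection{Notations}
The set of real symmetric $n\times n$ matrices is $\mathbb{S}^n$, and inequalities between such matrices refer to definiteness.
The symbols $A^\top$, $A^*$ and $A^\dagger$ stand for the transpose, conjugate transpose and pseudo-inverse, and $\col(\cdot)$ stacks its arguments vertically.
A matrix is \emph{Schur} if its spectral radius is less than $1$.
For a symmetric $\Pi$ and a real vector or matrix $V$, we abbreviate
\[
\Pi[V]:=V^\top\Pi V.
\]

\subsection{Quadratic matrix inequalities}
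A matrix $\Pi\in\mathbb{S}^{q+r}$ is partitioned into blocks $\Pi_{ij}$ with $\Pi_{11}\in\mathbb{S}^q$ and $\Pi_{22}\in\mathbb{S}^r$.
Let
\[
J_Z:=\col(I_q,Z),\quad
\mathcal{Z}_r(\Pi):=\{Z\in\mathbb{R}^{r\times q}\mid \Pi[J_Z]\geq0\}.
\]
Given $Z_0\in\mathbb{R}^{r\times q}$, write $J_0:=J_{Z_0}$.
For $v=\col(x,y)\in\mathbb{R}^{q+r}$ and $c\in\mathbb{R}^q$, we will use the rank-one update
\begin{equation}\label{update}
Z=Z_0+(y-Z_0x)c^\top,\quad J_Z=J_0+(v-J_0x)c^\top.
\end{equation}

\begin{lemma}\label{L1}
Let $N\in\mathbb{S}^{q+r}$ satisfy $N_{22}\leq0$ and $\mathcal{Z}_r(N)\neq\emptyset$.
If $v=\col(x,y)$ satisfies $N[v]>0$, then $v=J_Zx$ for some $Z\in\mathcal{Z}_r(N)$.
\end{lemma}

\begin{IEEEproof}
Take $Z_0\in\mathcal{Z}_r(N)$ and put $b:=J_0^\top Nv$.
The first block of $v-J_0x$ is zero, so
\[
0\geq N[v-J_0x]=N[v]-2b^\top x+N[J_0x].
\]
Since $N[v]>0$ and $N[J_0x]\geq0$, we get $b^\top x>0$.
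Choose $c=b/(b^\top x)$ in \eqref{update}.
Then $J_Zx=v$.
Every vector in $\mathbb{R}^q$ has the form $tx+\xi$ with $t\in\mathbb{R}$ and $b^\top\xi=0$, and $J_Z$ maps it to $tv+J_0\xi$.
As
\[
N[tv+J_0\xi]=t^2N[v]+2t\,b^\top\xi+N[J_0\xi]\geq0,
\]
we have $Z\in\mathcal{Z}_r(N)$.
\end{IEEEproof}

\begin{lemma}\label{L2}
Let $M,N\in\mathbb{S}^{q+r}$ satisfy $N_{22}\leq0$ and $\emptyset\neq\mathcal{Z}_r(N)\subseteq\mathcal{Z}_r(M)$.
If $N\not\leq0$ or $M\leq0$, then $M\geq\alpha N$ for some $\alpha\geq0$.
\end{lemma}

\begin{IEEEproof}
First let $N\not\leq0$.
By Lemma~\ref{L1} and the inclusion,
\begin{equation}\label{vector}
N[v]>0\ \Longrightarrow\ M[v]\geq0.
\end{equation}
Hence $\alpha:=\inf\{M[v]/N[v]\mid N[v]>0\}$ is finite and nonnegative.
We claim that $M[u]\geq\alpha N[u]$ for all $u$.
Only the case $N[u]\leq0$ needs an argument.
Take any $v$ with $N[v]>0$ and put $\beta:=M[v]/N[v]$.
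The quadratic $t\mapsto N[u+tv]$ has roots $t_-\leq0\leq t_+$ and is positive outside $[t_-,t_+]$.
By \eqref{vector} and continuity, $M[u+t_\pm v]\geq0$.
The function
\[
t\mapsto(M-\beta N)[u+tv]
\]
is therefore nonnegative at $t_-$ and $t_+$.
It is affine by the choice of $\beta$, so it is nonnegative at $0$.
Thus $M[u]\geq\beta N[u]$, and letting $\beta$ tend to $\alpha$ proves the claim.

In the remaining case, $N\leq0$ and $M\leq0$, so the two QMIs read $NJ_Z=0$ and $MJ_Z=0$.
Take $Z_0\in\mathcal{Z}_r(N)$, $v\in\ker N$ and any $c\neq0$ in \eqref{update}.
Then $NJ_0=NJ_Z=0$, whence $MJ_0=MJ_Z=0$ and $Mv=0$.
So $M$ vanishes on $\ker N$.
As $-N$ is positive definite on $(\ker N)^\perp$, every large $\alpha$ works.
\end{IEEEproof}

\begin{remark}
These lemmas are variants of \cite[Lemma~4.5, Thms.~4.7 and 4.8]{qmi}, and the plan of passing from matrices to vectors comes from \cite{noisy,qmi}.
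Two things shorten the argument here.
The update \eqref{update} starts from any solution, so the QMI need not be centered or normalized.
Also, only vectors with $N[v]>0$ are interpolated, so no degenerate case arises in Lemma~\ref{L1}.
Splitting off an $N$-orthogonal complement and taking the multiplier as an infimum of ratios are classical devices for indefinite inner products; see Kre\u{\i}n and \v{S}mul'jan \cite{krein} and the monograph \cite{bognar}.
The last paragraph of the proof adapts the argument for noiseless data in \cite{informativity,wang}.
\end{remark}

\section{Approximate MRC From Noisy Data}

We adopt the setting of \cite{wang}.
The plant is
\begin{equation}\label{plant}
x(t+1)=A_{\rm s}x(t)+B_{\rm s}u(t)+w(t),
\end{equation}
where $A_{\rm s}\in\mathbb{R}^{n\times n}$, $B_{\rm s}\in\mathbb{R}^{n\times m}$ and the noise $w$ are unknown.
A controller $u=Kx+Lr$ should make it imitate the model $x_{\rm m}(t+1)=A_{\rm m}x_{\rm m}(t)+B_{\rm m}r(t)$, where $A_{\rm m}\in\mathbb{R}^{n\times n}$ is Schur and $B_{\rm m}\in\mathbb{R}^{n\times p}$.
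Fix tolerances $D^A,D^B\geq0$ and weights $\Gamma^A,\Gamma^B>0$.
The set $\Sigma^{K,L}$ consists of the pairs $(A,B)$ with
\begin{align*}
(A+BK-A_{\rm m})\Gamma^A(A+BK-A_{\rm m})^\top&\leq D^A,\\
(BL-B_{\rm m})\Gamma^B(BL-B_{\rm m})^\top&\leq D^B.
\end{align*}

An experiment on \eqref{plant} yields $X=[x(0)\ \cdots\ x(T)]$ and $U_-=[u(0)\ \cdots\ u(T-1)]$.
Deleting the last or the first column of $X$ gives $X_-$ or $X_+$, respectively.
The noise $W_-=[w(0)\ \cdots\ w(T-1)]$ obeys $W_-^\top\in\mathcal{Z}_T(\Phi)$ for a known $\Phi\in\mathbf{\Pi}_{n,T}$.
This means that $\Phi\in\mathbb{S}^{n+T}$, $\Phi_{22}\leq0$, $\ker\Phi_{22}\subseteq\ker\Phi_{12}$ and $Q:=\Phi_{11}-\Phi_{12}\Phi_{22}^\dagger\Phi_{21}\geq0$.
The systems consistent with the data form the set
\[
\Sigma_{(U_-,X)}:=\{(A,B)\mid(X_+\!-\!AX_-\!-\!BU_-)^\top\!\in\mathcal{Z}_T(\Phi)\},
\]
which contains $(A_{\rm s},B_{\rm s})$.

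\begin{definition}[{\cite[Def.~2]{wang}}]
We call $(U_-,X)$ \emph{informative for approximate MRC} if $\Sigma_{(U_-,X)}\subseteq\Sigma^{K,L}$ for some $K\in\mathbb{R}^{m\times n}$ and $L\in\mathbb{R}^{m\times p}$.
\end{definition}

To describe both sets by QMIs, let
\[
E:=\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-\end{bmatrix}\!,\
G_K:=\begin{bmatrix}-A_{\rm m}\\I\\K\end{bmatrix}\!,\
G_L:=\begin{bmatrix}-B_{\rm m}\\0\\L\end{bmatrix}\!,
\]
and define $N:=E\Phi E^\top$ and
\begin{align*}
M^K&:=\diag(D^A,0)-G_K\Gamma^AG_K^\top,\\
M^L&:=\diag(D^B,0)-G_L\Gamma^BG_L^\top.
\end{align*}
Identify $(A,B)$ with $Z=[A\ \ B]^\top$.
Multiplying $E$, $G_K$ and $G_L$ from the left by $J_Z^\top=[I\ \ A\ \ B]$ shows that
\begin{equation}\label{sets}
\begin{aligned}
\Sigma_{(U_-,X)}&=\mathcal{Z}_{n+m}(N),\\
\Sigma^{K,L}&=\mathcal{Z}_{n+m}(M^K)\cap\mathcal{Z}_{n+m}(M^L).
\end{aligned}
\end{equation}
Finally, let $S:=D^B-B_{\rm m}\Gamma^BB_{\rm m}^\top$, with smallest eigenvalue $\lambda_{\min}(S)$.
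The following is \cite[Thm.~2]{wang}, with the range of $\alpha_2$ corrected.

\begin{theorem}\label{T1}
Suppose that $(i)$ $N\not\leq0$, or $(ii)$ $D^A=D^B=0$.
Gains $K,L$ satisfy $\Sigma_{(U_-,X)}\subseteq\Sigma^{K,L}$ if and only if
\begin{align}
\begin{bmatrix}\diag(D^A,0)-\alpha_1N&G_K\\G_K^\top&(\Gamma^A)^{-1}\end{bmatrix}&\geq0,\label{LMIK}\\
\begin{bmatrix}\diag(D^B,0)-\alpha_2N&G_L\\G_L^\top&(\Gamma^B)^{-1}\end{bmatrix}&\geq0\label{LMIL}
\end{align}
for some $\alpha_1>0$ and $\alpha_2\geq0$.
Thus, informativity for approximate MRC is equivalent to feasibility of these LMIs.
Moreover, $\alpha_2$ can be taken positive if $(ii)$ holds, if $L\neq0$, or if $\lambda_{\min}(S)\neq0$.
\end{theorem}

\begin{IEEEproof}
By a Schur complement, \eqref{LMIK} and \eqref{LMIL} are equivalent to
\begin{equation}\label{short}
M^K\geq\alpha_1N,\qquad M^L\geq\alpha_2N.
\end{equation}

(\underline{Sufficiency}):
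By \eqref{short}, $N[J_Z]\geq0$ implies $M^K[J_Z]\geq0$ and $M^L[J_Z]\geq0$.
The inclusion follows from \eqref{sets}.

(\underline{Necessity}):
The set $\mathcal{Z}_{n+m}(N)$ contains the true system, and $\Phi_{22}\leq0$ gives $N_{22}\leq0$.
Under $(ii)$, we have $M^K,M^L\leq0$.
In both cases, Lemma~\ref{L2} therefore yields \eqref{short} with $\alpha_1,\alpha_2\geq0$.
Since $-\Gamma^A<0$ is a diagonal block of $M^K$, we have $\alpha_1\neq0$.

For the last assertion, suppose that \eqref{short} holds with $\alpha_2=0$.
Then $M^L\geq0$.
The diagonal blocks of $M^L$ are $S$, $0$ and $-L\Gamma^BL^\top$, so $L=0$, $S\geq0$ and $M^L=\diag(S,0)$.
Under $(ii)$, $\alpha_1N\leq M^K\leq0$, so every $\alpha_2>0$ works as well.
If $\lambda_{\min}(S)\neq0$, then $S>0$.
Completing the square,
\[
\Phi[\col(x,y)]=Q[x]+\Phi_{22}[y+\Phi_{22}^\dagger\Phi_{21}x]\leq Q[x].
\]
Hence $N\leq E\diag(Q,0)E^\top=\diag(Q,0)$, and every small $\alpha_2>0$ works.
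\end{IEEEproof}

\begin{remark}
For noiseless data and exact matching, take $\Phi=\diag(0,-I)$, zero tolerances and identity weights.
With $C:=\col(X_+,-X_-,-U_-)$, condition \eqref{short} becomes $\alpha_1CC^\top\geq G_KG_K^\top$ and $\alpha_2CC^\top\geq G_LG_L^\top$.
Up to a Schur complement, this is \cite[Cor.~1]{wang}.
Such multipliers exist exactly when $\im G_K$ and $\im G_L$ lie in $\im C$.
Writing $G_K=-CV_1$ and $G_L=-CV_2$ gives $K=U_-V_1$, $L=U_-V_2$ and
\[
X_-V_1=I,\ X_+V_1=A_{\rm m},\ X_-V_2=0,\ X_+V_2=B_{\rm m},
\]
which is \cite[Thm.~1]{wang}.
\end{remark}

\section{Adding Stability Guarantees}

A closed loop within the prescribed tolerance of the reference model may still be unstable.
The next notion excludes this.

\begin{definition}[{\cite[Def.~3]{wang}}]
We call $(U_-,X)$ \emph{informative for approximate MRC with guaranteed stability} if there are $K,L$ for which $\Sigma_{(U_-,X)}\subseteq\Sigma^{K,L}$ and $A+BK$ is Schur for every $(A,B)\in\Sigma^{K,L}$.
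\end{definition}

Consider the set
\[
\mathcal{F}:=\{F\in\mathbb{R}^{n\times n}\mid(F-A_{\rm m})\Gamma^A(F-A_{\rm m})^\top\leq D^A\}.
\]
If $(A_0,B_0)\in\Sigma^{K,L}$, then $(F-B_0K,B_0)\in\Sigma^{K,L}$ for all $F\in\mathcal{F}$.
Hence, whenever $\Sigma^{K,L}\neq\emptyset$,
\begin{equation}\label{loops}
\{A+BK\mid(A,B)\in\Sigma^{K,L}\}=\mathcal{F}.
\end{equation}
Note that $F\in\mathcal{F}$ if and only if $F^\top\in\mathcal{Z}_n(R)$, where
\[
R:=\begin{bmatrix}D^A-A_{\rm m}\Gamma^AA_{\rm m}^\top&A_{\rm m}\Gamma^A\\\Gamma^AA_{\rm m}^\top&-\Gamma^A\end{bmatrix}.
\]
For complex $\lambda$ with $|\lambda|=1$, define the Hermitian matrix
\[
\Psi(\lambda):=\begin{bmatrix}I\\\lambda I\end{bmatrix}^*\!R\begin{bmatrix}I\\\lambda I\end{bmatrix}
=R_{11}+R_{22}+\lambda R_{12}+\lambda^{-1}R_{21}.
\]
The eigenvalue assumption of \cite{wang} is the following.
\begin{itemize}
\item[(H)] $\Psi(1)$ is invertible, and the imaginary axis contains no eigenvalue of
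\[
H:=\begin{bmatrix}0&\Psi(1)^{-1}\\\Psi(-1)&2(R_{12}-R_{21})\Psi(1)^{-1}\end{bmatrix}.
\]
\end{itemize}
In view of \eqref{loops}, the next statement is \cite[Thm.~3]{wang}.

\begin{theorem}\label{T2}
Under (H), every $F\in\mathcal{F}$ is Schur if and only if
\begin{equation}\label{stab}
\Psi(1)=D^A-(A_{\rm m}-I)\Gamma^A(A_{\rm m}-I)^\top<0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
(\underline{Sufficiency}):
Let \eqref{stab} hold, and suppose that some $F\in\mathcal{F}$ is not Schur.
The segment from $A_{\rm m}$ to $F$ lies in $\mathcal{F}$.
By continuity of the spectral radius along it, we may assume that $F^\top z=\mu z$ with $|\mu|=1$ and $z\neq0$.
Then
\[
z^*\Psi(\mu)z=z^*R[J_{F^\top}]z\geq0.
\]
The largest eigenvalue of $\Psi(\lambda)$ is thus negative at $\lambda=1$ and nonnegative at $\lambda=\mu$.
It vanishes at some $\lambda\neq1$ on the unit circle, so that $\Psi(\lambda)\zeta=0$ with $\zeta\neq0$.
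The number $s:=(1+\lambda)/(1-\lambda)$ lies on the imaginary axis, and substituting $\lambda=(s-1)/(s+1)$ gives
\[
(s^2-1)\Psi(\lambda)=s^2\Psi(1)-2s(R_{12}-R_{21})-\Psi(-1).
\]
Applying this identity to $\zeta$, we obtain
\[
H\begin{bmatrix}\zeta\\s\Psi(1)\zeta\end{bmatrix}=s\begin{bmatrix}\zeta\\s\Psi(1)\zeta\end{bmatrix},
\]
which contradicts (H).

(\underline{Necessity}):
Suppose that \eqref{stab} fails.
Since $\Psi(1)$ is real, symmetric and invertible, some real $x$ satisfies $R[\col(x,x)]=x^\top\Psi(1)x>0$.
As $R_{22}<0$ and $A_{\rm m}^\top\in\mathcal{Z}_n(R)$, Lemma~\ref{L1} provides $F\in\mathcal{F}$ with $F^\top x=x$.
This $F$ is not Schur.
\end{IEEEproof}

The sufficiency proof uses the boundary crossing argument familiar from stability radii \cite{hinrichsen} and Hamiltonian eigenvalue tests \cite{byers}.
The idea of proving necessity by placing an eigenvalue at $1$ is from \cite{wang}.
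We can now establish \cite[Thm.~4]{wang}, again with the range of $\alpha_2$ corrected.

\begin{theorem}\label{T3}
Let $(U_-,X)$ be generated by \eqref{plant} with $W_-^\top\in\mathcal{Z}_T(\Phi)$ and $\Phi\in\mathbf{\Pi}_{n,T}$.
Suppose that $(i)$ $N\not\leq0$ and (H) holds, or $(ii)$ $D^A=D^B=0$.
The data are informative for approximate MRC with guaranteed stability if and only if \eqref{LMIK}, \eqref{LMIL} and \eqref{stab} hold for some $K$, $L$, $\alpha_1>0$ and $\alpha_2\geq0$.
Moreover, $\alpha_2$ can be taken positive if $(ii)$ holds, if $L\neq0$, or if $\lambda_{\min}(S)\neq0$.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{T1} characterizes the inclusion $\Sigma_{(U_-,X)}\subseteq\Sigma^{K,L}$ and gives the claim on $\alpha_2$.
When the inclusion holds, $\Sigma^{K,L}$ is nonempty.
By \eqref{loops}, it remains to see that \eqref{stab} holds if and only if every $F\in\mathcal{F}$ is Schur.
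Under $(i)$, this is Theorem~\ref{T2}.
Under $(ii)$, both statements are true, because $A_{\rm m}-I$ is invertible and $\mathcal{F}=\{A_{\rm m}\}$.
\end{IEEEproof}

\section{Numerical Example}

Theorems~\ref{T1} and \ref{T3} differ from \cite[Thms.~2 and 4]{wang} only when $L=0$ and $\lambda_{\min}(S)=0$ in case $(i)$.
We show that $\alpha_2>0$ cannot be required there.
Let $n=m=p=1$, $T=2$ and
\[
X=[1\ \ 0\ \ 0],\quad U_-=[0\ \ 1],\quad\Phi=\diag(\tfrac14,-1,-1).
\]
These data arise from $(A_{\rm s},B_{\rm s})=(0,\frac14)$ with $W_-=[0\ \ {-\frac14}]$.
We find $N=\diag(\frac14,-1,-1)\not\leq0$, so $\Sigma_{(U_-,X)}$ is the disc $A^2+B^2\leq\frac14$.
Take
\[
A_{\rm m}=0,\quad D^A=\tfrac14,\quad B_{\rm m}=D^B=\Gamma^A=\Gamma^B=1.
\]
Then $S=0$ and $\Psi(\lambda)=-\frac34$ for all $\lambda$.
The eigenvalues of $H$ are $\pm1$, so (H) holds.

For $K=L=0$, the set $\Sigma^{K,L}$ is the strip $|A|\leq\frac12$.
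It contains the disc, and all its closed loops are stable.
The data are therefore informative for approximate MRC with guaranteed stability, and \eqref{short} holds with $\alpha_1=1$ and $\alpha_2=0$.
However, for every $L$, the top left entry of $M^L-\alpha_2N$ is $-\alpha_2/4$.
Hence \eqref{LMIL} has no solution with $\alpha_2>0$.
The argument that forces $\alpha_1>0$ does not carry over to $\alpha_2$, since the middle diagonal block of $M^L$ is zero.

\section{Conclusions}
We have proved the informativity conditions of \cite{wang} under their original assumptions, with the second multiplier allowed to vanish in one boundary case.
The matching LMIs come from a rank-one update of the true system and the sign of an affine function on an interval.
The stability condition comes from the same update, applied to the reference model, and from an explicit eigenvector.
Future work could examine whether this update also shortens the proofs of informativity results for input/output data.

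\end{document}
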